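# Which Privacy–Fairness Curves Are Possible? Classifying Noisy Chernoff Difference on Compact Noise Ranges

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Chernoff Difference measures how unequally two groups can be classified after Gaussian privacy noise is added to their features. Nichani et al. (2026) showed that, for isotropic Gaussian data, it follows one of three patterns as the noise grows. We determine what it can do for arbitrary data. On a compact interval of positive noise variances, a function is the signed Noisy Chernoff Difference of some data distribution **if and only if** it is Gevrey of order two, meaning that its $k$-th derivatives are bounded by $K^{k+1}(k!)^2$ for some $K$. Necessity requires no assumption on the data. The realization is exact and uses one feature, although the resulting Chernoff Informations may be very large. A second construction keeps the density ratios in $[1/2,2]$ and realizes every sufficiently small multiple of any Gevrey function of order $3/2$. Consequently, within a bounded noise range, privacy can hurt and help this measure of fairness on any two prescribed disjoint open sets, even for countable one-dimensional Gaussian mixtures.

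## 1 Introduction

Noise that protects individuals also changes how accurately different groups can be classified. Nichani et al. (2026) study this effect through the *Noisy Chernoff Difference*, the gap between the Chernoff Informations of two groups after Gaussian input perturbation. For isotropic Gaussians, they prove that the gap behaves in one of three ways. It rises and then falls, or it falls to zero before rising and falling again, or it never rises. For other data, they estimate the gap at several noise levels and compare the result with these patterns.

How far can such a classification be extended? Gaussian convolution is strongly smoothing, so one might expect only finitely many changes of direction in a bounded noise range. One might also expect the gap on one interval of noise levels to determine it elsewhere. Both expectations are false, and the true constraint can be identified exactly. Our contributions are as follows.

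- **A complete classification on compact noise ranges.** On any compact interval of positive variances, the signed curves are exactly the Gevrey functions of order two. Every one of them occurs with a single feature (Theorem 1).
- **A realization theorem for one group.** On such an interval, consider a Gevrey function of order two with positive first and negative second derivative in the inverse variance. After adding any sufficiently large constant, it is exactly a noisy Chernoff Information (Theorem 2).
- **Arbitrary regimes with bounded density ratios.** Small multiples of Gevrey functions of order $3/2$ occur with density ratios in $[1/2,2]$ (Theorem 3). On a bounded range, the sets where privacy hurts and helps can therefore be any two disjoint open sets (Corollary 2).
- **A limit on noise sweeps.** Without assumptions on the data, exact values of the gap on a compact set of positive noise levels do not restrict its value at any other positive level (Corollary 3).

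## 2 Related Works

**Privacy and Fairness.** Bagdasaryan et al. (2019) observed that private training can reduce accuracy unequally across groups, and Cummings et al. (2019) studied when privacy and fairness are compatible. Dutta et al. (2020) used Chernoff Information (Chernoff, 1952) to describe the fairness–accuracy trade-off of a data distribution. The closest work is Nichani et al. (2026), whose definitions we adopt. Their Theorem 1 treats isotropic Gaussians, and their Theorem 2 proves consistency of an estimator under bounded density ratios. We know of no earlier description of the attainable curves for general data.

**Information Measures under Gaussian Noise.** Guo et al. (2011) proved that the minimum mean-square error (MMSE) is infinitely differentiable at positive signal-to-noise ratio. They also proved analyticity under conditions that cover finite alphabets. We borrow two of their ideas: writing derivatives of the output density as conditional expectations, and obtaining analyticity from a zero-free complex extension of that density.

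Klartag and Ordentlich (2024) bound the decay of divergences under Gaussian noise. Zhang (2026) characterizes analyticity of the scalar MMSE at zero signal-to-noise ratio among sub-Gaussian inputs. Mansanarez et al. (2023) study whether the MMSE curve determines the input, and a recent preprint gives a counterexample (arXiv:2612.27963). These works concern regularity, decay and uniqueness. Our question is which curves occur at all.

**Tools.** Building functions from translates of a kernel with nonvanishing Fourier transform goes back to Wiener (1932). Our passage from approximate to exact realization follows the successive approximations in the proof of the open mapping theorem. We also use classical Mellin integrals and the facts about Gevrey classes stated in Appendix A.

## 3 Problem Setting and Background

A *data distribution* consists of four probability measures $P_0,P_1,Q_0,Q_1$ on $\mathbb R^d$. They are the feature distributions of groups $P$ and $Q$, conditional on the labels $0$ and $1$. For densities $p,q$, the Chernoff Information is

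$$C(p,q)=-\inf_{0<u<1}\log\int p^{1-u}q^u .$$

**Privacy.** Each feature vector receives independent $\mathcal N(0,\eta^2\mathbf I)$ noise. Following Nichani et al., we use $\eta^2$ as the privacy parameter and allow unbounded features. Write $C_P(\eta^2)$ for the Chernoff Information between the noisy versions of $P_0$ and $P_1$, and define $C_Q$ likewise.

**Definition 1 (Signed curve).** The *signed curve* of a data distribution is

$$\Delta(\eta^2)=C_P(\eta^2)-C_Q(\eta^2).$$

Its Noisy Chernoff Difference is $\widetilde{\mathrm{CD}}_{\eta^2}=|\Delta(\eta^2)|$. Privacy *hurts* fairness where $|\Delta|$ has positive derivative, and *helps* where it has negative derivative.

**Definition 2 (Gevrey class).** For a compact interval $I$ and $\alpha\ge1$, the class $G^\alpha(I)$ consists of the smooth real functions $g$ for which some $K$ satisfies

$$\sup_I|g^{(k)}|\le K^{k+1}(k!)^\alpha\qquad\text{for all }k\ge0.$$

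The class $G^1$ consists of the analytic functions. For $\alpha>1$, the class $G^\alpha$ also contains bump functions with arbitrarily small support.

**Goal.** Fix $I=[t_0,t_1]$ with $0<t_0<t_1<\infty$. We want to describe all signed curves on $I$.

## 4 Classification of Noisy Chernoff Difference

Our central result says that smoothness of one specific order is the only constraint.

**Theorem 1.** *For $g:I\to\mathbb R$, the following are equivalent.*

1. *$g$ is the signed curve on $I$ of a data distribution in some finite dimension.*
2. *$g\in G^2(I)$.*
3. *$g$ is the signed curve on $I$ of a countably supported data distribution on $\mathbb R$.*

Thus the Noisy Chernoff Differences on $I$ are exactly the absolute values of functions in $G^2(I)$. Additional features produce no additional curves.

We prove $1\Rightarrow2$ in Appendix B, and $3\Rightarrow1$ is immediate. The remaining implication follows from a statement about a single group, proved in Appendix D.

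**Theorem 2.** *Let $\ell\in G^2(I)$. Suppose that, as a function of $\tau=1/\eta^2$, it satisfies $d\ell/d\tau>0$ and $d^2\ell/d\tau^2<0$ throughout $I$. For every sufficiently large $M$, there are countably supported probability measures $P_0,P_1$ on $\mathbb R$ with*

$$C_P(\eta^2)=\ell(\eta^2)+M\qquad\text{for all }\eta^2\in I.$$

*Proof of $2\Rightarrow3$ in Theorem 1.* For large $\lambda$, both $g+\lambda\sqrt\tau$ and $\lambda\sqrt\tau$ satisfy the hypotheses of Theorem 2. Realize them as $P$ and $Q$ with the same $M$. ∎

The same argument covers any finite number of groups. Given $g_1,\dots,g_n\in G^2(I)$, it produces groups whose pairwise signed curves are $g_i-g_j$.

The construction behind Theorem 2 has three parts.

**Fixing the exponent.** We choose $u$ in advance and prescribe both $\int p^{1-u}q^u$ and its $u$-derivative, setting the latter to zero. Convexity then makes $u$ optimal at every noise level. Both quantities are nearly additive over distant clusters of data, so the problem becomes linear.

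**Producing each frequency.** Place one label at $0$ and the other at $-R,0,R$. Relative to the center, the likelihood ratios of the two outer points have a nonrandom product. Averaging over the weights of these points therefore gives an explicit oscillating exponential. Frequency $\xi$ costs about $e^{C\sqrt{u\xi}}$, while the Fourier coefficients of a $G^2$ function decay like $e^{-\beta\sqrt\xi}$. For small $u$, the total cost is finite.

**Reaching the target exactly.** For small $u$, the $u$-th power of a sum is close to the $u$-th power of its largest term. This lets us approximate $e^{-\ell}$ using tangent lines of $\ell$. A sequence of ever more distant clusters then removes the remaining error.

## 5 Gaussian Mixtures: Privacy Can Help and Hurt in Any Pattern

The distributions above are discrete, but continuous features give the same answer. Fix $\sigma^2>0$ and $T>0$. Call a data distribution a *Gaussian mixture* if each of its four laws is a countable mixture of one-dimensional Gaussians of variance $\sigma^2$.

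**Corollary 1.** *The signed curves of Gaussian mixtures on $[0,T]$ are exactly the functions in $G^2([0,T])$.*

*Proof.* Adding noise $\eta^2$ to such a mixture is the same as adding noise $\sigma^2+\eta^2$ to its distribution of centers. Apply Theorem 1 on $[\sigma^2,\sigma^2+T]$. ∎

The constant $M$ in Theorem 2 may be large, in which case the labels are almost perfectly separable. The next result shows that irregular behavior also occurs when the labels overlap heavily. Its proof is in Appendix E.

**Theorem 3.** *Let $g\in G^{3/2}(I)$. For every sufficiently small $\varepsilon>0$, the function $\varepsilon g$ is the signed curve on $I$ of a countably supported data distribution on $\mathbb R$ satisfying*

$$\tfrac12\le\frac{dP_1}{dP_0}\le2,\qquad \tfrac12\le\frac{dQ_1}{dQ_0}\le2.$$

Convolution preserves these bounds. The examples therefore satisfy the density-ratio hypothesis of the consistency theorem of Nichani et al. at every noise level.

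**Corollary 2.** *Let $U_+,U_-$ be disjoint relatively open subsets of $[0,T]$. Each of the following holds on $[0,T]$ for some Gaussian mixture with density ratios in $[1/2,2]$.*

- *(a) Group $P$ has larger Chernoff Information exactly on $U_+$, and group $Q$ has larger Chernoff Information exactly on $U_-$.*
- *(b) Privacy hurts fairness exactly on $U_+$ and helps exactly on $U_-$.*

*Proof.* Write $U_\pm$ as countable unions of bounded open intervals intersected with $[0,T]$. For each interval, take a $G^{4/3}$ function $b_j$ that is positive there and zero elsewhere. Scale it so that $|b_j^{(k)}|\le2^{-j}(k!)^{3/2}$ for all $k$. The sum $b=\sum_j\pm b_j$, with signs chosen according to $U_\pm$, lies in $G^{3/2}$. It is positive exactly on $U_+$ and negative exactly on $U_-$.

Apply Theorem 3 with the shift used in Corollary 1. For (a), take $g=b$. For (b), take a positive antiderivative of $b$. ∎

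For example, the gap can vanish exactly on a Cantor set, or on everything outside one short interval. The same flexibility limits what a noise sweep can certify.

**Corollary 3.** *Let $\Delta$ be the signed curve of any data distribution. Let $S\subset I$ be closed, $t\in I\setminus S$ and $v\in\mathbb R$. Some data distribution on $\mathbb R$ has a signed curve that equals $\Delta$ on $S$ and takes the value $v$ at $t$.*

*Proof.* Add to $\Delta$ a suitable multiple of a $G^2$ bump that is positive at $t$ and vanishes on $S$. Apply Theorem 1. ∎

## 6 Conclusion and Future Work

The three regimes of Nichani et al. have no finite extension to general data if a regime records the successive rises and falls of the gap. On a compact range of positive noise levels, the only universal law for the signed curve is Gevrey regularity of order two. Any stronger conclusion needs assumptions on the data, and bounded density ratios do not restrict where privacy helps or hurts.

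Our results concern Chernoff Difference, rather than the error gap of a trained classifier. The constructions use unbounded features, and we do not quantify $M$ in Theorem 2 or $\varepsilon$ in Theorem 3. Some restriction of this kind is unavoidable: $C_P$ and $C_Q$ are non-increasing, so the total variation of $\Delta$ on $I$ is at most $C_P(t_0)+C_Q(t_0)$. It remains open to classify the curves under a fixed bound on Chernoff Information, or on the whole half-line.

# Appendix

Appendix A introduces the function spaces. Appendix B proves necessity in Theorem 1. Appendix C develops operations on finitely supported measures. Appendices D and E prove Theorems 2 and 3.

Throughout, $s=\log\eta^2$, $\tau=e^{-s}$ and $W=\log I$. The symbol $N$ denotes a standard Gaussian variable or vector.

## A Background on Gevrey Classes

We use the following standard facts for $\alpha>1$; see Rodino (1993). In several variables, $G^\alpha$ is defined by the bound of Definition 2 on all partial derivatives of order $k$, locally.

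- **(G1)** $G^\alpha$ contains the analytic functions and is closed under sums, products and composition. If $F(u,s)$ is $G^\alpha$ and $\partial_uF\ne0$ at a zero of $F$, then the local solution $u(s)$ of $F=0$ is $G^\alpha$ (Komatsu, 1979).
- **(G2)** Every bounded open interval carries a $G^\alpha$ function that is positive there and zero elsewhere. There are $G^\alpha$ cutoffs equal to $1$ on $W$ and supported in any given neighborhood of $W$.
- **(G3)** Every function in $G^\alpha(W)$ has a $G^\alpha$ extension supported in any given neighborhood of $W$. This is Borel's theorem for Gevrey classes, applied at the endpoints (Carleson, 1961; Petzsche, 1988).
- **(G4)** A periodic function with $|f^{(k)}|\le BK^k(k!)^\alpha$ has Fourier coefficients at most $CB\exp(-c|\xi|^{1/\alpha})$, where $C,c>0$ depend only on $K$ and $\alpha$.

By (G1), changing between the variables $\eta^2$, $s$ and $\tau$ preserves $G^\alpha$.

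Let $\Xi=\{2\pi n/(|W|+2):n=0,1,\dots\}$. For $\beta>0$, let $X$ be the space of functions on $W$ with finite norm

$$\|f\|=\inf\Big\{\sum_{\xi\in\Xi}|c_\xi|e^{\beta\sqrt\xi}\ :\ f(s)=\sum_{\xi\in\Xi}\operatorname{Re}(c_\xi e^{i\xi s})\text{ on }W\Big\}.$$

Define $X^2$ in the same way with $c_\xi\in\mathbb C^2$. The space $X$ is a quotient of a weighted $\ell^1$ space, and it is a Banach algebra because the square root is subadditive. Trigonometric polynomials are dense in $X$, and convergence in $X$ implies convergence in $C^2(W)$.

Write $\Omega_\delta=\{s\in\mathbb C:\operatorname{dist}(s,W)<\delta\}$.

**Lemma 1.**

- *(a) Each function in $G^2(W)$ lies in $X$ for some $\beta>0$. Each function in $G^{3/2}(W)$ lies in $X$ for every $\beta$.*
- *(b) If $F$ is holomorphic on $\Omega_\delta$, where $0<\delta\le1$, then for all $\xi\in\Xi$,*
$$\|\operatorname{Re}(e^{i\xi s}F)\|\le C_{\delta,\beta,W}\,e^{\beta\sqrt\xi}\sup_{\Omega_\delta}|F|.$$

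*Proof.* For (a), extend by (G3), periodize with period $|W|+2$, and apply (G4).

For (b), multiply $F$ by a $G^{3/2}$ cutoff supported within $\delta/2$ of $W$, and periodize. By Cauchy's estimates and (G4), the coefficient at frequency $\xi'$ is at most $Ce^{-c|\xi'|^{2/3}}\sup|F|$. Sum these bounds using $\sqrt{|\xi+\xi'|}\le\sqrt\xi+\sqrt{|\xi'|}$. ∎

## B Regularity of Noisy Chernoff Information

We prove $1\Rightarrow2$ in Theorem 1 by showing that $C_P\in G^2$ for all probability measures $P_0,P_1$ on $\mathbb R^d$. If $P_0=P_1$, then $C_P=0$, so assume they differ. Let $p_s,q_s$ be their noisy densities, and put

$$\mathcal A(u,s)=\int p_s^{1-u}q_s^u.$$

**Derivatives of one density.** Let $Y$ be a sample from $P_0$ plus $e^{s/2}N$. The ratio of the noise densities at levels $s+z$ and $s$, evaluated at $e^{s/2}N$, is

$$\Lambda_z=\exp\big(-dz/2+(1-e^{-z})|N|^2/2\big).$$

Hence $a_j=\partial_s^jp_s/(j!\,p_s)$ is the conditional expectation, given $Y$, of the $j$-th Taylor coefficient of $\Lambda_z$. For $r\ge1$ and complex $|z|\le1/(4r)$, we have $|1-e^{-z}|\le1/(2r)$. Therefore

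$$\mathbb E|\Lambda_z|^r\le e^{d/8}\,\mathbb Ee^{|N|^2/4}\le2^d.$$

Cauchy's formula and conditional Jensen give

$$\|a_j\|_{L^r(p_s)}\le2^d(4r)^j.\tag{1}$$

The same bound holds for $b_j=\partial_s^jq_s/(j!\,q_s)$ in $L^r(q_s)$.

**Derivatives of $\mathcal A$.** Let $u$ range over a small complex disc around a point of $(0,1)$. We may assume $|u|,|1-u|\le1$ and $\kappa\le\operatorname{Re}u\le1-\kappa$ for some $\kappa>0$. For $k\ge1$,

$$\frac{\partial_s^k(p_s^{1-u}q_s^u)}{k!}=p_s^{1-u}q_s^u\sum\binom{1-u}{l}\binom u{l'}a_{i_1}\cdots a_{i_l}\,b_{j_1}\cdots b_{j_{l'}}.$$

The sum runs over all pairs of lists of positive indices with total $k$. It has at most $4^k$ terms, and each binomial coefficient has modulus at most $1$.

Put $x=\operatorname{Re}u$. By Hölder's inequality and (1) with $r=k/\kappa$, the absolute integral of each term is at most

$$\Big\|\prod a_i\Big\|_{L^{1/(1-x)}(p_s)}\Big\|\prod b_j\Big\|_{L^{1/x}(q_s)}\le2^{dk}(4k/\kappa)^k.$$

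These bounds hold for every $k$, uniformly in $s$, so Fubini's theorem justifies differentiation under the integral. Since $k^k\le e^kk!$, we obtain $|\partial_s^k\mathcal A|\le K^k(k!)^2$. Cauchy's estimates in $u$ now show that $\mathcal A$ is locally $G^2$ on $(0,1)\times\mathbb R$.

**Optimizing the exponent.** Both densities are positive. They differ because Gaussian convolution is injective. Thus $\mathcal A(\cdot,s)$ is continuous on $[0,1]$, equals $1$ at both endpoints, and has positive second derivative inside. Its unique minimizer $u^*(s)$ is interior and solves $\partial_u\mathcal A=0$.

By (G1), both $u^*$ and $C_P=-\log\mathcal A(u^*(s),s)$ are locally $G^2$. Compactness of $W$ completes the proof. ∎

## C Finite Pairs

Fix $u\in(0,1)$. A *finite pair* is a pair $(\mu,\nu)$ of nonzero, finitely supported, nonnegative measures on $\mathbb R$. Its masses $|\mu|,|\nu|$ need not equal $1$. If $p_s,q_s$ are its noisy densities, its *profile* is $V=(A,D)$, where

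$$A(s)=\int p_s^{1-u}q_s^u,\qquad D(s)=u\int p_s^{1-u}q_s^u\log\frac{q_s}{p_s}.$$

Thus $D=u\,\partial_uA$. We use three operations.

- Multiplying both measures by $\lambda>0$ multiplies $V$ by $\lambda$.
- Dilating both measures by $e^{x/2}$ replaces $V(s)$ by $V(s-x)$.
- *Tilting* by $c\in\mathbb R$ replaces $(\mu,\nu)$ by $(e^{-c}\mu,e^{c(1-u)/u}\nu)$. The new profile is $(A,D+cA)$.

**Lemma 2.**

- *(a) The profile of a finite pair is holomorphic and bounded on a strip $|\operatorname{Im}s|<\delta$. The width and the bound depend only on $u$ and the lists of weights, and not on the positions of the atoms.*
- *(b) Translate finitely many finite pairs so that their mutual distances tend to infinity. The profile of their sum converges in $X^2$ to the sum of their profiles.*

*Proof.* (a) Write $\mu=\sum_jw_j\delta_{y_j}$ with $w_j>0$, and let $\varrho_\mu(y)=\min_j|y-y_j|$. For $s=s_0+i\vartheta$,

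$$p_s(y)=(2\pi e^s)^{-1/2}e^{-e^{-s}\varrho_\mu(y)^2/2}\,Z,\qquad Z=\sum_jw_je^{-x_j(1-i\tan\vartheta)},$$

where all $x_j\ge0$ and at least one is zero. A term with $x_j|\tan\vartheta|\le\pi/2$ has nonnegative real part. Every other term has modulus at most $w_j\exp(-\pi/(2|\tan\vartheta|))$. On a strip whose width depends only on the weights, it follows that

$$\tfrac12\min_jw_j\le\operatorname{Re}Z\le|Z|\le|\mu|.$$

Hence $\log Z$ is bounded and holomorphic in $s$. The same holds for $\nu$. Both integrands defining $V$ are therefore holomorphic and bounded by

$$Ce^{-s_0/2}\exp\big(-ce^{-s_0}(\varrho_\mu(y)^2+\varrho_\nu(y)^2)\big),\tag{2}$$

where $C,c>0$ depend only on $u$ and the weights. The integral of (2) is at most a constant times the number of atoms. This proves (a).

(b) Fix a real $s$, and partition the line according to the nearest translation point. After recentering, the integrands on each part converge pointwise to those of the corresponding pair. By (2), they are dominated by $Ce^{-cy^2}$. Thus the profiles converge pointwise on $\mathbb R$. Part (a) and Vitali's theorem give locally uniform convergence on a fixed strip. Apply Lemma 1(b). ∎

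Let $\mathcal K(m)$ be the closure in $X^2$ of the profiles of finite pairs with both masses at most $m$. Let $\mathcal K$ be the closure of all profiles of finite pairs. We write $\mathcal K_u$ when the exponent varies.

**Lemma 3.**

- *(a) $\mathcal K(m)+\mathcal K(m')\subset\mathcal K(m+m')$, and $\mathcal K$ is a convex cone.*
- *(b) Let $V$ be the profile of a finite pair with masses at most $m$. If $\rho\ge0$ and $0<\int\rho<\infty$, then $\rho*V\in\mathcal K(m\int\rho)$.*
- *(c) If $m'>m$, every element of $\mathcal K(m)$ is a limit of profiles of finite pairs with both masses exactly $m'$.*

*Proof.* Part (a) follows from scaling and Lemma 2(b).

For (b), Lemmas 1(b) and 2(a) show that $x\mapsto V(\cdot-x)$ is bounded and Lipschitz into $X^2$. Approximate its integral against $\rho$ by finite nonnegative combinations, and use (a).

For (c), supply the missing masses with a pair $(a\delta_0,a'\delta_R)$. Its first profile coordinate is $a^{1-u}(a')^u e^{-u(1-u)R^2\tau/2}$. Both coordinates tend to zero uniformly on $\Omega_1$ as $R\to\infty$, and hence in $X$. Add this pair using Lemma 2(b). ∎

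## D Exact Realization

From now on, the constants $C,c>0$ may depend on $W$ and $\beta$, but not on $u$ or $\xi$.

### D.1 Producing a frequency

Fix $\xi\in\Xi\setminus\{0\}$ and put $h=\pi/\xi$, so that $h\le C$. Define

$$F^\flat(s)=F(s)-F(s+h),\qquad J(F)=\int_{\mathbb R}F^\flat(s)e^{-i\xi s}\,ds.$$

For $v\in\mathbb R^2$, write $v_{\min}=\min(0,v_1,v_2)$ and $v_{\max}=\max(0,v_1,v_2)$.

**Lemma 4.** *Let $\mathcal F$ be a family of functions satisfying $|F^\flat(s)|\le Ce^{-|s|/4}$. Let $G_v(s)$ be measurable, with $0\le G_v\le e^{v_{\min}}$. Suppose that each $e^{-v_{\max}}G_v$ is a sum of at most seven members of $\mathcal F$, with signs $\pm1$. Suppose also that, for some $z=1/3+i\zeta$ with $\zeta\ge1$,*

$$\int_{\mathbb R^2}G_v(s)e^{-z(v_1+v_2)}\,dv=Ke^{-z\tau}\qquad\text{for all }s.\tag{3}$$

*Then*

$$\sup_{F\in\mathcal F}|J(F)|\ge c\big(|K|\,\xi^{-1/2}e^{-\xi/(3\zeta)}\big)^{10}.$$

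*Proof.* Euler's integral, continued to the imaginary axis, gives

$$J(e^{-z\tau})=\int_0^\infty\big(e^{-z\tau}-e^{-ze^{-h}\tau}\big)\tau^{i\xi-1}\,d\tau=2\Gamma(i\xi)z^{-i\xi}.$$

We have $|\Gamma(i\xi)|^2=\pi/(\xi\sinh\pi\xi)$ and $\arg z\ge\pi/2-1/(3\zeta)$. Thus

$$|J(e^{-z\tau})|\ge\xi^{-1/2}e^{-\xi/(3\zeta)}.\tag{4}$$

Let $S=\sup_{\mathcal F}|J|$, $\omega=v_{\max}-v_{\min}$ and $\bar v=(v_1+v_2)/3$. The representation of $G_v$ gives

$$e^{-\bar v}|J(G_v)|\le7Se^\omega.$$

We also have $|G_v^\flat(s)|\le\min(e^{v_{\min}},Ce^{v_{\max}-|s|/4})$ and $\bar v-v_{\min}\ge\omega/3$. Therefore

$$e^{-\bar v}\int|G_v^\flat|\le C(1+\omega)e^{-\omega/3}\le Ce^{-\omega/4}.$$

Since $\omega\ge\max_j|v_j|$, this permits applying $J$ under the integral in (3). The geometric mean of the last two bounds, with weights $1/10$ and $9/10$, gives

$$e^{-\bar v}|J(G_v)|\le CS^{1/10}e^{-\omega/8}.$$

Integrate over $v$ and compare with (4). ∎

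**Lemma 5.** *For $0<u\le1/4$, there is a finite pair with masses at most $3$ whose profile satisfies*

$$|V|\le C,\qquad|V^\flat(s)|\le Ce^{-|s|/4},\qquad|J(A)|\ge d_\xi:=c(1+\xi)^{-40}e^{-70\sqrt{u\xi}}.$$

*Proof.* Put $R=u^{-1/2}$. For nonzero $w\in[0,1]^3$, consider

$$\mu=\delta_0,\qquad\nu=w_0\delta_0+w_1\delta_R+w_2\delta_{-R}.$$

Its profile is $V_w=(A_w,D_w)=\mathbb E(r,r\log r)$, where

$$r=(w_0+w_1L_1+w_2L_2)^u,\qquad L_{1,2}=\exp\big(\pm R\sqrt\tau N-R^2\tau/2\big).\tag{5}$$

*Tail bounds.* Jensen's inequality gives $\mathbb Er^2\le3^{2u}$, so $|V_w|\le C$. Put $r_-=w_0^u$ and $r_+=(w_0+w_1+w_2)^u$.

For $s\le0$, use $0\le r-r_-\le L_1^u+L_2^u$ and $\mathbb EL_j^u=e^{-(1-u)\tau/2}$. For $s\ge0$, the ratio $r/r_+$ lies between the smallest and largest of $1,L_1^u,L_2^u$, where $L_j^u=\exp(\pm\sqrt{u\tau}N-\tau/2)$. In both cases,

$$\mathbb E|r-r_\pm|\le Ce^{-|s|/2}\qquad(\pm s\ge0).$$

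For $x,y\ge0$ we have $|x\log x-y\log y|\le C|x-y|^{1/2}(1+x+y)$. By Cauchy–Schwarz, $V_w$ is therefore within $Ce^{-|s|/4}$ of a constant on each half-line. This proves the bound on $V_w^\flat$.

*The Fourier bound.* We use the classical identity

$$\int_0^\infty(1-e^{-xy})\,y^{-a-1}\,dy=\frac{\Gamma(1-a)}a\,x^a\qquad(0<\operatorname{Re}a<1).\tag{6}$$

Define

$$G(x_0,x_1,x_2)=\sum_{\emptyset\ne S\subset\{0,1,2\}}(-1)^{|S|+1}\Big(\sum_{j\in S}x_j\Big)^u=\frac u{\Gamma(1-u)}\int_0^\infty\prod_{j=0}^2(1-e^{-x_jy})\,y^{-u-1}\,dy.$$

The integral shows that $0\le G\le\min_jx_j^u$. Put

$$G_v(s)=\mathbb E\,G(1,e^{v_1/u}L_1,e^{v_2/u}L_2).$$

Then $0\le G_v\le e^{v_{\min}}$. By homogeneity, $e^{-v_{\max}}G_v$ is a signed sum of seven functions $A_w$.

Apply (6) to the $v_1$ and $v_2$ integrals with $a=uz$, and then to the $y$ integral with $a=u-2uz$. The case $\zeta=0$ shows absolute convergence. The only remaining dependence on $N$ is through $(L_1L_2)^{uz}$, which equals the nonrandom quantity $e^{-z\tau}$. Hence (3) holds with

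$$K=\frac{\Gamma(1-uz)^2\,\Gamma(1-u+2uz)}{\Gamma(1-u)\,z^2(1-2z)}.$$

Stirling's formula gives $|\Gamma(x+iy)|\ge ce^{-\pi|y|/2}$ for $1/2\le x\le2$. Thus $|K|\ge c\zeta^{-3}e^{-2\pi u\zeta}$.

Choose $\zeta=1+\min(\xi,\sqrt{\xi/u})$. Then $\zeta\le1+\xi$, and both $u\zeta$ and $\xi/\zeta$ are at most $1+\sqrt{u\xi}$. Consequently,

$$|K|\,\xi^{-1/2}e^{-\xi/(3\zeta)}\ge c(1+\xi)^{-4}e^{-7\sqrt{u\xi}}.$$

Lemma 4 now provides a suitable $w$. ∎

### D.2 Correcting small errors

The next lemma constructs a fixed mixture whose weights can be adjusted to approximate any small correction. Its bound $B$ does not depend on $u$.

**Lemma 6.** *There are $u_0>0$ and $B<\infty$, depending only on $W$ and $\beta$, with the following property. For each $0<u\le u_0$, there are $m<\infty$ and a function $V_*=(A_*,D_*)$, holomorphic on $\Omega_1$, bounded there by $B$ and real on $W$, such that*

$$\operatorname{dist}\big(V_*+E,\mathcal K(m)\big)\le\tfrac18\qquad\text{whenever }E\in X^2,\ \|E\|\le1.$$

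*Proof.* Write $E=\sum_\xi\operatorname{Re}(c_\xi e^{i\xi s})$ with $\sum_\xi|c_\xi|e^{\beta\sqrt\xi}\le2$ and $c_0$ real.

Fix $\xi>0$. Let $V^\pm=(A,D\pm A)$ be the profiles obtained by tilting the pair of Lemma 5 by $\pm1$. The vectors $J(V^+)$ and $J(V^-)$ are bounded, and their determinant is $-2J(A)^2$. Hence

$$c_\xi=\alpha_+J(V^+)+\alpha_-J(V^-),\qquad|\alpha_\pm|\le C_1d_\xi^{-2}|c_\xi|\le\rho_\xi:=2C_1d_\xi^{-2}e^{-\beta\sqrt\xi}.$$

Let $k(x)=e^{-x^2/T_\xi^2}$, where $T_\xi=C_2/d_\xi\ge1$. Mix the translates of $V^\pm$ and $V^\pm(\cdot+h)$ with the respective nonnegative densities

$$\big(\rho_\xi+\operatorname{Re}(\alpha_\pm e^{i\xi x})\big)k(x),\qquad\big(\rho_\xi-\operatorname{Re}(\alpha_\pm e^{i\xi x})\big)k(x).$$

By Lemma 3, the sum of these four mixtures belongs to $\mathcal K(Ce^{1/u}\rho_\xi T_\xi)$.

The terms containing $\rho_\xi$ sum to a function $V_{*,\xi}$ that does not depend on $E$. It is $\rho_\xi$ times the convolution of $k$ with a function bounded by $C$. It is therefore entire and bounded by $C\rho_\xi T_\xi$ on $\Omega_1$.

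The other terms sum to

$$\operatorname{Re}\Big(e^{i\xi s}\sum_\pm\alpha_\pm\int(V^\pm)^\flat(y)\,e^{-i\xi y}\,k(s-y)\,dy\Big).\tag{7}$$

For $s\in\Omega_1$ we have $|k(s-y)-1|\le C(1+y^2)/T_\xi^2$. Each integral in (7) is thus holomorphic and equals $J(V^\pm)+O(T_\xi^{-2})$ there. Take $C_2$ large. By Lemma 1(b), the function (7) then differs from $\operatorname{Re}(c_\xi e^{i\xi s})$ by at most $|c_\xi|e^{\beta\sqrt\xi}/16$ in norm.

For $\xi=0$, use the tilts of $(\delta_0,\delta_0)$, whose profiles are $(1,\pm1)$. Write $c_0=\sum_\pm\alpha_\pm(1,\pm1)$ with $|\alpha_\pm|<2$. Give the two pairs weights $2+\alpha_\pm$, so that $V_{*,0}=(4,0)$.

Finally, take $u_0=\min(1/4,(\beta/420)^2)$. For $u\le u_0$,

$$\sum_{\xi>0}\rho_\xi T_\xi\le C\sum_{\xi>0}(1+\xi)^{120}e^{-\beta\sqrt\xi/2}\le C.$$

Set $V_*=\sum_\xi V_{*,\xi}$. The mixtures sum in $X^2$, their total masses are bounded independently of $E$, and their errors total at most $1/8$. ∎

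**Lemma 7.** *If $u\le u_0$, then $\{0\}\times X\subset\mathcal K$.*

*Proof.* Apply Lemma 6 to $E$ and to $0$. This shows that every point of the unit ball lies within $1/4$ of the linear subspace $\mathcal K-\mathcal K$. Iterating on the error shows that this subspace is dense.

It therefore suffices to obtain $(0,A_1-A_2)$ for any two profiles $(A_1,D_1)$ and $(A_2,D_2)$. Tilt them by $\lambda$ and $-\lambda$, add them, and divide by $\lambda$. This gives

$$\Big(\frac{A_1+A_2}\lambda,\ \frac{D_1+D_2}\lambda+A_1-A_2\Big)\in\mathcal K.$$

Let $\lambda\to\infty$. ∎

### D.3 Approximating the target

**Lemma 8.** *Let $f\in X$ be positive. Suppose that $-\log f$ has positive first and negative second derivative in $\tau$ throughout $W$. Then $\operatorname{dist}((f,0),\mathcal K_u)\to0$ as $u\to0$.*

*Proof.* The hypotheses are open in $X$, so we may assume that $f$ is a trigonometric polynomial. They then hold on the closed real $3\delta$-neighborhood $W'$ of $W$, for some $0<\delta\le1$.

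As a function of $\tau$, extend $-\log f$ from $W'$ to $[0,\infty)$ by its tangent lines at the endpoints. The extension is concave and increasing. Exponentiating its negative gives a bounded function $\tilde f(s)$ on $\mathbb R$ that equals $f$ on $W'$.

Let $\rho(x)=(\sqrt\pi\,b)^{-1}e^{-x^2/b^2}$. As $b\to0$, we have $\rho*f\to f$ uniformly on $\Omega_\delta$. For $s\in\Omega_\delta$ and real $y\notin W'$,

$$|\rho(s-y)|\le b^{-1}\exp\big(-3(\operatorname{Re}s-y)^2/(4b^2)\big),\qquad|\operatorname{Re}s-y|\ge2\delta.$$

Hence $\rho*(\tilde f-f)\to0$ uniformly on $\Omega_\delta$. By Lemma 1(b), we can fix $b$ so that $\rho*\tilde f$ is as close to $f$ in $X$ as we wish.

With $b$ fixed, convolution with $\rho$ turns bounded pointwise convergence on $\mathbb R$ into uniform convergence on $\Omega_1$, and hence into convergence in $X$. We use this twice.

First, a concave function is the infimum of its tangent lines. Thus $\tilde f$ is a bounded pointwise limit of functions

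$$f_n(s)=\max_{j\le n}e^{-a_j-\gamma_j\tau},\qquad\gamma_j>0.$$

Second, fix $n$ and take $\mu=\delta_0$ and $\nu=\sum_{j\le n}e^{-a_j/u}\delta_{\sqrt{2\gamma_j/u}}$. This pair has

$$A(s)=\mathbb E\Big(\sum_{j\le n}\exp\frac{-a_j-\gamma_j\tau+\sqrt{2u\gamma_j\tau}\,N}u\Big)^u\le\sum_{j\le n}e^{-a_j}.$$

The $u$-th power of the sum is within a factor $n^u$ of the $u$-th power of its largest term. By dominated convergence, $A\to f_n$ pointwise as $u\to0$.

It follows that $\rho*A$ is as close to $f$ as we wish, for large $n$ and then all small $u$. Lemmas 3 and 7 give $(\rho*A,0)\in\mathcal K_u$. ∎

### D.4 Proof of Theorem 2

**Choosing the parameters.** By (G1) and Lemma 1(a), choose $\beta$ with $e^{-\ell}\in X$. The functions $A_*$ of Lemma 6 are bounded on $\Omega_1$, uniformly in $u$. By Montel's theorem and Lemma 1(b), they converge in $X$ to some $A_\infty$ along a sequence $u\to0$.

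Fix $\varepsilon>0$ so small that $e^{-\ell}-\varepsilon A_\infty$ satisfies the hypotheses of Lemma 8. By Lemmas 7 and 8, a sufficiently small $u$ in the sequence satisfies

$$\operatorname{dist}\big((e^{-\ell},0)-\varepsilon V_*,\ \mathcal K_u\big)<\varepsilon/2.\tag{8}$$

Fix this $u$, together with its $V_*$ and $m$.

**Successive corrections.** We construct increasing finite pairs $(\mu_n,\nu_n)$ whose profiles $V_n$ satisfy

$$(e^{-\ell},0)-V_n=\varepsilon2^{-n}(V_*+E_n),\qquad\|E_n\|\le\tfrac12.\tag{9}$$

By (8) and Lemma 3(c), we can start with $|\mu_0|=|\nu_0|=m_0$, for any sufficiently large $m_0$.

Suppose that (9) holds for $n$. Lemmas 6 and 3(c) give a finite pair with both masses $m+1$ whose profile is within $1/4$ of $V_*+2E_n$. Multiply this pair by $\varepsilon2^{-n-1}$, translate it far away, and add it to $(\mu_n,\nu_n)$. By Lemma 2(b), the error in additivity can be made at most $\varepsilon2^{-n-1}/4$. Since

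$$2(V_*+E_n)-(V_*+2E_n)=V_*,$$

equation (9) holds for $n+1$.

**The limit.** The measures increase to countably supported measures $\mu,\nu$ with common mass $Z=m_0+\varepsilon(m+1)$. Fix $s\in W$, and let $p_n,q_n$ and $p,q$ be the corresponding noisy densities. By monotone convergence,

$$\int p_n^{1-x}q_n^x\longrightarrow\int p^{1-x}q^x\qquad(0<x<1).$$

These functions of $x$ are convex and differentiable, so their derivatives also converge. By (9), the limit has value $e^{-\ell}$ and derivative zero at $x=u$. Convexity shows that this is its minimum.

The probability measures $P_0=\mu/Z$ and $P_1=\nu/Z$ therefore satisfy $C_P=\ell+\log Z$ on $W$. Since $m_0$ can be any sufficiently large number, so can $M=\log Z$. ∎

## E Bounded Density Ratios

We prove Theorem 3. Fix $u=1/2$, and call a finite pair *mild* if $\mu/2\le\nu\le2\mu$. In place of the profile, we use

$$H=\tfrac12(|\mu|+|\nu|)-A.$$

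Masses are additive, so Lemma 2 and the mixing argument of Lemma 3(a,b) apply to $H$. Sums, translations, dilations and positive multiples preserve mildness. The pair $(\delta_0,\delta_0)$ has $H=0$, so distant copies of it can supply any missing average mass.

**Step 1: Producing a frequency.** Let $w\in[0,1]^3$ with $w_0>0$, and let $0\le\theta\le1/2$. The pair

$$\mu=w_0\delta_0+w_1\delta_1+w_2\delta_{-1},\qquad\nu=\mu+\theta w_0\delta_0$$

is mild. Define $L_j$ as in (5) with $R=1$, and put

$$\Pi=\frac{w_0}{w_0+w_1L_1+w_2L_2},\qquad\psi(x)=1+\frac x2-\sqrt{1+x}.$$

Then $H=H_{w,\theta}=w_0\,\mathbb E[\psi(\theta\Pi)/\Pi]$. Its expansion in $\theta$ begins with $\theta^2B_w/8$, where $B_w=w_0\,\mathbb E\Pi$.

We have

$$w_0(1-\Pi)\le\sqrt{L_1}+\sqrt{L_2},\qquad w_0\Big|\Pi-\frac{w_0}{w_0+w_1+w_2}\Big|\le|L_1-1|+|L_2-1|.$$

The first right side has mean $2e^{-\tau/8}$. The second has mean at most $C\sqrt\tau$ for $\tau\le1$. Moreover, $x\mapsto\psi(\theta x)/x$ is bounded and Lipschitz on $[0,1]$, uniformly for complex $|\theta|\le1/2$. Hence $B_w$ and $H_{w,\theta}$ are uniformly bounded, and

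$$|B_w^\flat(s)|+|H_{w,\theta}^\flat(s)|\le Ce^{-|s|/4}.$$

Now define

$$G_v=\mathbb E\int_0^\infty e^{-y}\prod_{j=1}^2\big(1-e^{-ye^{v_j}L_j}\big)\,dy.$$

We have $0\le G_v\le e^{v_{\min}}$. Expanding the product shows that $e^{-v_{\max}}G_v$ is a signed sum of four functions $B_w$. Since $L_1L_2=e^{-\tau}$, identity (6) gives (3) with

$$K=\Gamma(1+2z)\,\Gamma(1-z)^2/z^2.$$

Lemma 4 with $\zeta=1+\sqrt\xi$ yields a $w$ with $|J(B_w)|\ge ce^{-C\sqrt\xi}$. By Cauchy's estimates,

$$J(H_{w,\theta})=\theta^2J(B_w)/8+O(\theta^3)$$

uniformly for small $\theta$. Taking $\theta=c|J(B_w)|$ gives a mild pair with

$$|J(H)|\ge d'_\xi:=ce^{-C\sqrt\xi}.$$

The constants in this step depend only on $W$.

**Step 2: Correcting small errors.** Choose $\beta$ so large that $\sum_{\xi>0}(d'_\xi)^{-3}e^{-\beta\sqrt\xi}<\infty$. Use the mixtures from the proof of Lemma 6 with $d'_\xi$ in place of $d_\xi$. There is now only one coordinate, so no tilts are needed: we mix $H$ and $H(\cdot+h)$ with the single coefficient $\alpha=c_\xi/J(H)$. For $\xi=0$, use $(\delta_0,2\delta_0)$, whose $H$ is a positive constant.

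The estimates of that proof give $H_*\in X$ and $m<\infty$ with the following property. For every $E\in X$ with $\|E\|\le1$, some mild finite pair has average mass exactly $m$ and satisfies $\|H-H_*-E\|\le1/4$.

**Step 3: Exact realization.** Put $\varepsilon_0=1/(2m)$, and let $\|E_0\|\le1/2$. Start from $(\delta_0/2,\delta_0/2)$ and run the induction (9) with target $\varepsilon_0(H_*+E_0)$, using $H$, $H_*$ and $\varepsilon_0$ in place of $V$, $V_*$ and $\varepsilon$.

At each stage, split the new pair into two equal halves. Translate one half far to the right. Replace the other by the mirror image of this translated half, with its labels exchanged. Reflection and exchange preserve $H$, so Lemma 2(b) controls the error as before.

The limiting measures have mass $1/2+\varepsilon_0m=1$, and their density ratio lies in $[1/2,2]$. They are mirror images of each other, so $\int p^{1-u}q^u$ is symmetric about $u=1/2$ and is minimized there. By monotone convergence, their Chernoff Information on $W$ is

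$$-\log\big(1-\varepsilon_0(H_*+E_0)\big).$$

For group $Q$, take $E_0=0$. For group $P$, take

$$E_0=\varepsilon_0^{-1}(1-e^{-\varepsilon g})(1-\varepsilon_0H_*).$$

Lemma 1(a) gives $g\in X$. Since $X$ is a Banach algebra, $\|E_0\|\le1/2$ for all sufficiently small $\varepsilon$. With these choices, $e^{-C_P}=e^{-\varepsilon g}e^{-C_Q}$, so $C_P-C_Q=\varepsilon g$ on $W$. ∎
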